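\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}

\title{Exact Stepsize Conditions for Block Stochastic Gradient\\ and Mean-Variance Policy Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning algorithms update several blocks of variables, each with its own stepsize schedule. Mean-variance policy search is a typical example, and the block coordinate approach to it was introduced so that the schedules would not have to be tuned against each other. Existing guarantees nevertheless tie them together. In this paper, we determine the worst-case performance of the block stochastic gradient method on $L$-smooth nonconvex objectives under \emph{every} deterministic schedule with steps at most $1/L$. It is governed by an explicit quantity, the effective time of the schedule. For $b$ blocks, our upper and lower bounds agree up to a factor of order $\log^2 b$, and cyclic coordinate descent attains this factor. We deduce necessary and sufficient conditions for convergence of the best iterate and of the last iterate. With two blocks, any two Robbins-Monro sequences drive the gradient at a suitably sampled iterate to zero. With three blocks, monotone Robbins-Monro sequences can keep the gradient away from zero forever. For mean-variance policy gradient, we obtain a guarantee under unrelated stepsizes and show that the last iterate has none.
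\end{abstract}

\section{Introduction}

Choosing stepsizes is a major practical difficulty of risk-sensitive reinforcement learning. Early mean-variance algorithms update the policy and some auxiliary estimates on separated time scales \citep{tamar,prashanth}, so several schedules must be tuned jointly. \citet{liu} rewrote the mean-variance objective as a joint maximization over two blocks of variables and applied block stochastic gradient (BSG) ascent. Their asymptotic theorem is stated for any two Robbins-Monro sequences, but its proof adds the hypothesis that the ratio of the two stepsizes is bounded above and below. Their finite-sample bound is useful only when $\sum_t\min_i\beta_t^i$ is large, where $\beta^i_t$ is the stepsize of block $i$ at step $t$. This sum can be finite for two decreasing Robbins-Monro sequences. The question behind their work therefore remains: \emph{how must the stepsizes of different blocks be related, if at all?} The same question arises for layerwise learning rates, for alternating training with inner loops, and for agents who optimize a shared objective at their own pace.

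We answer it for smooth nonconvex objectives. The contributions are as follows. {\bf 1)} We define the \emph{effective time} $K_N$ of a schedule and prove that it determines the worst-case error of BSG. Without noise, the smallest squared gradient norm is of order $LD/(1+LK_N)$ in the worst case, where $D$ is the initial gap. We also determine the noise term. The bounds hold for each individual schedule and match up to a factor $O(\log^2 (2b))$. {\bf 2)} We give the exact multi-block form of the Robbins-Monro condition, both for the best iterate and for the last iterate. For the best iterate, two blocks need no coordination and three blocks do. {\bf 3)} We show that cyclic block gradient descent with stepsize $1/L$ loses a factor $\Theta(\log^2 b)$ per sweep against gradient descent, whereas the classical analysis loses a factor $b$. {\bf 4)} We prove that the algorithm of \citet{liu} converges under unrelated stepsizes once its output rule is changed. We also show that their last-iterate theorem is false without an additional hypothesis.

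The paper proceeds as follows. Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:design} introduces the effective time and the output rule, and states the asymptotic results. Section~\ref{sec:finite} gives the finite-sample bounds, and Section~\ref{sec:case} evaluates them on common schedules. Complete proofs are in the appendix.

\section{Backgrounds}\label{sec:back}

We first recall the block formulation of mean-variance policy search, and then the stepsize conditions under which block methods have been analyzed.

\subsection{Mean-Variance Policy Search}

Let $R$ be the return of an episode under a policy $\pi_\theta$, and let $J(\theta)=\E[R]$ and $M(\theta)=\E[R^2]$. Up to a constant, the mean-variance objective is $J_\lambda=J-\lambda(M-J^2)$ with $\lambda>0$. Using the Legendre-Fenchel dual of the square, \citet{liu} reduce its maximization to that of
\[
\hat f_\lambda(\theta,y)=2y\Big(J(\theta)+\frac1{2\lambda}\Big)-y^2-M(\theta),\qquad y\in\R .
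\]
Their Mean-Variance Policy Gradient (MVP) algorithm observes the return $R_t$ and the likelihood ratio derivative $\omega_t$ of one episode, and sets
\begin{equation}\label{eq:mvp}
y_{t+1}=y_t+\beta^y_t\Big(2R_t+\frac1\lambda-2y_t\Big),\qquad
\theta_{t+1}=\theta_t+\beta^\theta_t\big(2y_{t+1}R_t-R_t^2\big)\omega_t .
\end{equation}
A nonnegative sequence is \emph{Robbins-Monro} if its sum diverges and the sum of its squares converges.

\subsection{Stepsize Conditions for Block Methods}

For a single block, the Robbins-Monro condition makes the gradient tend to zero \citep{bt}. The randomly sampled iterate of \citet{gl} gives a rate, and \citet{ds} prove lower bounds. For several blocks, the results known to us impose a relation between the schedules. {\bf 1)} Single-time-scale analyses use a common stepsize, bounded ratios, or comparable update frequencies \citep{tba,borkar98,xy,tran}. {\bf 2)} Multi-time-scale analyses fix an order of the blocks and assume a stable equilibrium of the fast dynamics \citep{borkar97,doan,vidyasagar}. {\bf 3)} Cyclic analyses update each block once per sweep. Here the bound of \citet{beck} loses a factor $b$, and \citet{cai} express the loss through a problem-dependent smoothness constant. Logarithmic losses are known for quadratic objectives through triangular truncation of matrices \citep{oswald,sun}.

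A difference between two and three blocks is classical for \emph{exact} block minimization. With two blocks, limit points are stationary \citep{grippo}, while with three the method can cycle \citep{powell}. Corollary~\ref{cor:two} is a counterpart for stochastic gradient steps. We are not aware of an earlier rate for arbitrary schedules with a matching lower bound, or of a stepsize condition that is both necessary and sufficient.

Three of our tools are borrowed. The upper bound uses a weighted form of Rademacher-Menshov chaining. The lower bound uses smooth interpolation \citep{taylor,ds}, together with the device of \citet{ds} of placing noise in fresh coordinates.

\section{Algorithm Design}\label{sec:design}

This section sets up a block method with arbitrary stepsizes and defines the effective time. We then derive an output rule from it and state the asymptotic results.

\subsection{Problem Formulation}

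We minimize $f:\R^d\to\R$ over $x=(x^1,\dots,x^b)$, and write $\nabla_i f$ for the gradient in block $i$. From a fixed $x_1$, the iterates are
\begin{equation}\label{eq:bsg}
x^i_{t+1}=x^i_t-\beta^i_t\big(\nabla_i f(x_t)+\Delta^i_t\big),\qquad i=1,\dots,b,
\end{equation}
where $\Delta_t$ is the gradient error. The \emph{schedule} $(\beta^i_t)$ is deterministic, and $\beta_t^{\max}$ and $\beta_t^{\min}$ are its largest and smallest entries at step $t$. Zero stepsizes are allowed, so \eqref{eq:bsg} includes every prescribed update order. A sweep that reuses one sample, such as \eqref{eq:mvp}, can be viewed as a single step with a small bias.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm, $f(x_1)-\inf f\le D$, and all stepsizes lie in $[0,1/L]$.
\end{assumption}

\begin{assumption}[\textbf{Variance and Bias}]\label{as:noise}
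Let $\mathcal F_t$ be the history before step $t$, and let $\bar\Delta_t=\E[\Delta_t\mid\mathcal F_t]$. Then $\E\|\Delta_t\|^2\le\sigma^2$ and $\E\|\bar\Delta_t\|^2\le L\beta_t^{\max}\sigma^2$.
\end{assumption}

Any bias of order $\beta_t^{\max}$ is covered after enlarging $\sigma$.

\subsection{The Effective Time of a Schedule}

A \emph{window} is a finite set $W$ of consecutive steps. Let $\beta^i(W)=\sum_{t\in W}\beta^i_t$, and define
\[
m(W)=\min_i\beta^i(W),\qquad T(W)=\max_i\beta^i(W),\qquad
\kappa(W)=\min\Big\{m(W),\ \frac1{L^2\,T(W)}\Big\},
\]
with $\kappa(W)=0$ if $m(W)=0$. Since $m\le T$, we always have $\kappa\le1/L$. The \emph{effective time} is
\begin{equation}\label{eq:K}
K_N=\max\Big\{\sum_{W\in\mathcal P}\kappa(W):\ \mathcal P\text{ is a partition of }\{1,\dots,N\}\text{ into windows}\Big\}.
\end{equation}
We set $K_0=0$ and $K_\infty=\lim_NK_N$. A maximizing partition is found in $O(bN^2)$ operations from the recursion $K_n=\max_{s\le n}\{K_{s-1}+\kappa(\{s,\dots,n\})\}$.

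The two terms of $\kappa$ describe the two fates of a unit gradient during a window. If it stays in one block, the objective decreases by about $m(W)$ or more. If it disappears from that block, the iterate has traveled a distance of about $1/L$, and this decreases the objective by about $1/(L^2T(W))$ or more. Using single steps as windows for the first inequality, we have
\begin{equation}\label{eq:sandwich}
\sum_{t\le N}\beta^{\min}_t\ \le\ K_N\ \le\ \min_i\sum_{t\le N}\beta^i_t .
\end{equation}

\subsection{Block Stochastic Gradient with Window Sampling}

Algorithm~\ref{alg} keeps the updates \eqref{eq:bsg} and changes only the distribution of the sampled iterate.

\begin{algorithm}[ht]
\caption{BSG with Window Sampling}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a schedule $(\beta^i_t)$, the constant $L$, and a horizon $N$
\STATE Run \eqref{eq:bsg} for $t=1,\dots,N$
\STATE {\bfseries Output} $\bar x_N$:\\
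\quad\textbf{Option I:} the last iterate\\
\quad\textbf{Option II} (if $K_N>0$): draw a window $W$ from a maximizer of \eqref{eq:K} with probability $\kappa(W)/K_N$, and return $x_{\min W}$
\end{algorithmic}
\end{algorithm}

We call a schedule \emph{balanced} if there is $\rho>0$ such that every window with $T(W)\ge\rho$ has $m(W)\ge1/\rho$. Schedules with bounded ratios are balanced.

\begin{theorem}[\textbf{Asymptotic Convergence}]\label{thm:asym}
Fix a schedule in $[0,1/L]$ that is Robbins-Monro in each block.
\begin{itemize}
\item[(a)] If $K_\infty=\infty$, then under Assumptions~\ref{as:smooth} and~\ref{as:noise}, Option II satisfies $\E\|\nabla f(\bar x_N)\|^2\to0$, and $\liminf_t\|\nabla f(x_t)\|=0$ almost surely. If $K_\infty<\infty$, there is an objective with $\|\nabla f(x_t)\|\ge1$ for all $t$.
\item[(b)] If the schedule is balanced, then under the same assumptions $\E\|\nabla f(x_t)\|^2\to0$. Otherwise, there is an objective with $\|\nabla f(x_t)\|\ge1$ for infinitely many $t$.
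\end{itemize}
Both counterexamples have scalar blocks and no noise. Their objectives are bounded and have bounded, $L$-Lipschitz gradients.
\end{theorem}

\begin{corollary}[\textbf{Two Blocks versus Three}]\label{cor:two}
For $b=2$, every pair of Robbins-Monro sequences in $[0,1/L]$ has $K_\infty=\infty$. For each $b\ge3$, there are $b$ positive nonincreasing Robbins-Monro sequences in $[0,1/L]$ with $K_\infty<\infty$.
\end{corollary}

The iterates in these counterexamples are unbounded. A bounded run can fail only when the objective is degenerate in the following sense. We say that $f$ has a \emph{flat slice} if, for some proper subset $S$ of the blocks, there are infinitely many points that agree outside $S$, share one value of $f$, and satisfy $\nabla_if=0$ for all $i\in S$.

\begin{theorem}[\textbf{Generic Objectives}]\label{thm:generic}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let each block be Robbins-Monro. If $f$ has no flat slice, then almost surely every limit point of $(x_t)$ is stationary. Moreover, for any $f$ with Lipschitz gradient, $f+e^{-\|x\|^2}P$ has no flat slice for Lebesgue-almost every polynomial $P$ of degree at most $2d+1$.
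\end{theorem}

The positive parts of Theorem~\ref{thm:asym} and Theorem~\ref{thm:generic} are proved in Appendix~\ref{app:upper}. The counterexamples and Corollary~\ref{cor:two} are proved in Appendix~\ref{app:lower}.

\section{Finite-Sample Analysis}\label{sec:finite}

We now state the main results, which are matching upper and lower bounds for each schedule. We then specialize them to MVP.

\subsection{Finite-Sample Analysis of Arbitrary Schedules}

Let $\Lambda=\log_2(16b)$, and define
\[
\mathcal E_t=\sum_i\beta^i_t\,\E\|\nabla_if(x_t)\|^2,\qquad q_t=L\sigma^2(\beta_t^{\max})^2,\qquad Q_N=\sum_{t\le N}(\beta_t^{\max})^2 .
\]
The usual descent argument controls $\sum_t\mathcal E_t$. This sum sees each block only at the steps where that block moves. The next lemma turns it into a bound on the full gradient at one point.

\begin{lemma}\label{lem:window}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, every window $W$ satisfies
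\[
\kappa(W)\,\E\|\nabla f(x_{\min W})\|^2\le\Lambda^2\sum_{t\in W}(7\mathcal E_t+12q_t).
\]
\end{lemma}

\begin{theorem}[\textbf{Upper Bound}]\label{thm:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, Option II satisfies
\[
\E\|\nabla f(\bar x_N)\|^2\le26\,\Lambda^2\,\frac{D+L\sigma^2Q_N}{K_N}.
\]
\end{theorem}

Late steps may add more noise than progress, so the right benchmark uses the best prefix of the schedule:
\[
\Gamma_N=\min_{0\le n\le N}\frac{D+L\sigma^2Q_n}{1/L+K_n}.
\]

\begin{theorem}[\textbf{Worst-Case Error of Every Schedule}]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $b,N\ge1$, $L,D>0$, $\sigma\ge0$, and all schedules in $[0,1/L]$.
\begin{itemize}
\item[(a)] There is a random index $z$, whose law depends only on these data, such that $\E\|\nabla f(x_z)\|^2\le52\Lambda^2\,\Gamma_N$ whenever Assumptions~\ref{as:smooth} and~\ref{as:noise} hold.
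\item[(b)] There is an instance of dimension $b+N$ that satisfies both assumptions with unbiased errors, and on which every run has
\[
\min_{t\le N+1}\|\nabla f(x_t)\|^2\ge c\,\Gamma_N .
\]
If $\sigma=0$, dimension $b$ suffices.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
Part (a) follows from Theorem~\ref{thm:upper}. The proof of (b), given in full in Appendix~\ref{app:lower}, has three steps.

\textbf{(I).} We cut time into stages $I_k$ so that $\sum_k1/(L^2T(I_k))=O(1/L+K_N)$, and so that some block hardly moves during each pair of consecutive stages.

\textbf{(II).} We store a large gradient in that slow block. The fastest block of the stage receives a small gradient, which is just enough to move the iterate far. This movement lets us transfer the large gradient to the next slow block without violating smoothness.

\textbf{(III).} We show that the resulting points, values and gradients extend to an $L$-smooth function with initial gap at most $D$.
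\end{proof}

The factor $\Lambda^2$ cannot be removed. Consider cyclic block gradient descent, in which step $t$ updates block $t\bmod b$ with stepsize $1/L$. After $p$ sweeps, $K_N=p/L$.

\begin{proposition}[\textbf{Cyclic Descent}]\label{prop:cyclic}
Without noise, the worst case of $\min_t\|\nabla f(x_t)\|^2$ over $p$ sweeps is $\Theta\big(LD\min\{1,\Lambda^2/p\}\big)$, with absolute constants.
\end{proposition}

\subsection{Finite-Sample Analysis of MVP}

For MVP, Corollary~\ref{cor:two} removes every relation between the two schedules, provided that Option II is used. The proof of the following theorem is in Appendix~\ref{app:mvp}.

\begin{theorem}\label{thm:mvp}
\begin{itemize}
\item[(a)] Suppose that $|R|\le\bar R$ and $\E\|\omega\|^2\le G^2$ under every $\pi_\theta$, that $\nabla J$ and $\nabla M$ are Lipschitz, and that $|y_1-\frac1{2\lambda}|\le\bar R$. There are constants $L,D,\sigma$ such that, for all stepsizes in $[0,1/L]$, the updates \eqref{eq:mvp} with Option II satisfy
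\[
\E\|\nabla J_\lambda(\bar\theta_N)\|^2\le650\,\lambda^2(1+\bar R^2G^2)\,\frac{D+L\sigma^2Q_N}{K_N}.
\]
The right-hand side tends to zero for every pair of Robbins-Monro sequences.
\item[(b)] Let $\beta^\theta_t\le1$ and $\beta^y_t\le1/8$ be any positive Robbins-Monro sequences with $\beta^y_t/\beta^\theta_t\to0$. There is an MDP with one state and three actions, and a smooth policy class satisfying the hypotheses of (a), on which
\[
\limsup_{t\to\infty}\E\|\nabla\hat f_\lambda(\theta_t,y_t)\|\ge1/10 .
\]
\end{itemize}
\end{theorem}

In (b), the gradients and variances are bounded on a strip that contains all iterates. Hence the ratio hypothesis used in the proof of Theorem~1 of \citet{liu} cannot simply be left out of its statement.

\section{Case Study}\label{sec:case}

Table~\ref{tab} lists the effective time of several common schedules. In the last three rows, the blocks take turns for $p$ sweeps, and a turn consists of $r$ steps of size $1/L$.

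\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
\textbf{Schedule} & \textbf{Effective time}\\ \hline
Common stepsize $\beta_t$ & $\sum_t\beta_t$\\ \hline
Ordered time scales $\beta^1_t\ge\dots\ge\beta^b_t$ & $\sum_t\beta^b_t$\\ \hline
Turns with $r=1$ & $p/L$\\ \hline
Turns with $b=2$ & between $p/L$ and $2p/L$\\ \hline
Turns with $b\ge3$ & between $p/(rL)$ and $3p/(rL)$\\ \hline
\end{tabular}
\caption{Effective Time of Common Schedules}\label{tab}
\end{table}

The first two rows follow from \eqref{eq:sandwich}. If the time scales separate, so that $\beta^b_t/\beta^1_t\to0$, a Robbins-Monro schedule of the second kind has $K_\infty=\infty$ but is not balanced. Its sampled iterate converges, while its last iterate may fail.

For the other rows, a window with $\kappa>0$ must contain a step of every block. If $r=1$, it has at least $b$ steps, and each sweep attains $\kappa=1/L$. If $b=2$, it contains a change of turn, and the two steps around a change attain $\kappa=1/L$. If $b\ge3$, it contains $b-2$ whole turns. Then $\kappa\le1/(rL)$, there are at most $pb/(b-2)\le3p$ disjoint such windows, and each sweep attains $1/(rL)$.

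Thus inner loops have no effect on the order of the guarantee per sweep when there are two blocks. With three blocks, $r$ inner steps multiply the worst-case number of sweeps by $r$, and the number of gradient evaluations by $r^2$.

\section{Conclusion}

We have determined the worst-case error of nonconvex BSG under each stepsize schedule, up to a factor $O(\log^2(2b))$, and identified exactly which Robbins-Monro schedules converge. For mean-variance policy search, the two schedules can be chosen independently if the output is sampled by windows. Several questions remain open. First, we do not know the exact condition when the iterates are assumed bounded and flat slices are allowed. Second, our schedules are deterministic, and a finite-sample theory for stepsizes adapted to the observed gradients would be useful. Finally, actor-critic methods do not ascend one common objective, so they need a different analysis.

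\clearpage
\begin{center}{\Large\textbf{Appendix}}\end{center}
\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

Write $g_t=\nabla f(x_t)$, and let $B_t$ be the operator that multiplies block $i$ by $\beta^i_t$.

\subsection{Proof of Lemma~\ref{lem:window}}

Let $s=\min W$, and drop the argument $W$ from $m,T,\kappa$. We may assume $m>0$.

\textbf{Increments.} For $t'\le t''$ in $W$,
\[
x_{t'}-x_{t''}=\sum B_tg_t+\sum B_t\bar\Delta_t+\sum B_t(\Delta_t-\bar\Delta_t),
\]
where all sums run over $t'\le t<t''$. By Cauchy-Schwarz in each block, the first two sums have second moments at most $T\sum\mathcal E_t$ and $T\sum q_t$. The third is a sum of martingale differences, with second moment at most $\sum q_t/L$. Therefore
\begin{equation}\label{eq:incr}
\E\|g_{t''}-g_{t'}\|^2\le\sum_{t'\le t<t''}\eta_t,\qquad \eta_t=3\big(L^2T(\mathcal E_t+q_t)+Lq_t\big).
\end{equation}
Since $\kappa L^2T\le1$ and $\kappa L\le1$, we have $\kappa\eta_t\le3\mathcal E_t+6q_t$.

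\textbf{Chaining.} Tile $[0,b)$ by half-open intervals indexed by $(t,i)\in W\times\{1,\dots,b\}$, of lengths $\beta^i_t/\beta^i(W)$, in order of increasing $t$. Let $(t(u),i(u))$ be the index of the tile containing $u$. Then $t(\cdot)$ is nondecreasing, and each set $\{u:i(u)=i\}$ has measure one. For a random map $h:[0,b)\to\R^d$, define the seminorm
\[
[h]^2=\int_0^b\E\big\|h(u)^{i(u)}\big\|^2\,du .
\]
The constant map $g_s$ has $[g_s]^2=\E\|g_s\|^2$. Also $[g_{t(\cdot)}]^2\le\sum_W\mathcal E_t/m$.

For $\ell\ge0$, divide $[0,b)$ into $2^\ell$ equal cells. Let $t_\ell(u)$ be the value of $t(\cdot)$ at the left endpoint of the cell containing $u$. All stepsizes in $W$ before step $t(0)$ vanish, so $g_{t_0(\cdot)}=g_s$. For almost every $u$, we have $t_\ell(u)=t(u)$ for all large $\ell$. Hence $[g_{t_\ell(\cdot)}-g_{t(\cdot)}]\to0$ by dominated convergence.

Consider a cell of level $\ell-1$ with left endpoint $u'$ and midpoint $u''$. The map $g_{t_\ell(\cdot)}-g_{t_{\ell-1}(\cdot)}$ vanishes on its left half and equals $g_{t(u'')}-g_{t(u')}$ on its right half. Each block occupies measure at most $\min\{1,b2^{-\ell}\}$ of that half. The ranges $[t(u'),t(u''))$ of different cells are disjoint. So \eqref{eq:incr} gives
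\[
[g_{t_\ell(\cdot)}-g_{t_{\ell-1}(\cdot)}]^2\le\min\{1,b2^{-\ell}\}\sum_W\eta_t .
\]
Now $\sum_{\ell\ge1}\min\{1,b2^{-\ell}\}^{1/2}\le\log_2b+(1-2^{-1/2})^{-1}\le\Lambda$. By the triangle inequality,
\[
\E\|g_s\|^2\le\frac2m\sum_W\mathcal E_t+2\Lambda^2\sum_W\eta_t .
\]
Multiplying by $\kappa\le m$ and using $\Lambda^2\ge2$ proves the lemma. \qed

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:main}(a)}

By smoothness, $f(x_{t+1})-f(x_t)$ is at most the sum over the blocks of
\[
-\beta\big(1-\tfrac{L\beta}2\big)\|g^i_t\|^2-\beta(1-L\beta)\langle g^i_t,\Delta^i_t\rangle+\tfrac{L\beta^2}2\|\Delta^i_t\|^2,\qquad\beta=\beta^i_t .
\]
Condition on $\mathcal F_t$ and use $-\langle g^i_t,\bar\Delta^i_t\rangle\le\frac12(\|g^i_t\|^2+\|\bar\Delta^i_t\|^2)$. This gives
\begin{equation}\label{eq:descent}
\E[f(x_{t+1})\mid\mathcal F_t]\le f(x_t)-\frac12\sum_i\beta^i_t\|g^i_t\|^2+\zeta_t,
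\end{equation}
where $\zeta_t=\frac12\beta_t^{\max}\|\bar\Delta_t\|^2+\frac L2(\beta_t^{\max})^2\E[\|\Delta_t\|^2\mid\mathcal F_t]$ has $\E\zeta_t\le q_t$. Summing over $t$,
\begin{equation}\label{eq:energy}
\sum_{t\le N}\mathcal E_t\le2D+2L\sigma^2Q_N .
\end{equation}
Theorem~\ref{thm:upper} follows by adding Lemma~\ref{lem:window} over a maximizing partition and dividing by $K_N$.

For Theorem~\ref{thm:main}(a), let $n$ attain the minimum in $\Gamma_N$. If $K_n\ge1/L$, apply Theorem~\ref{thm:upper} with horizon $n$. Otherwise take $z=1$, for which $\|g_1\|^2\le2LD\le4\Gamma_N$. \qed

\subsection{Proof of the Positive Parts of Theorem~\ref{thm:asym}}

The Robbins-Monro condition gives $Q_\infty<\infty$. If $K_\infty=\infty$, the bound of Theorem~\ref{thm:upper} tends to zero. Each index is drawn with probability at most $1/(LK_N)\to0$, so $\liminf_t\E\|g_t\|^2=0$. Fatou's lemma gives the almost sure statement.

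If the schedule is balanced, take the shortest window that starts at $t$ and has $T\ge\rho$. It has $m\ge1/\rho$ and $T\le\rho+1/L$, so its $\kappa$ is bounded below uniformly in $t$. By Lemma~\ref{lem:window} and \eqref{eq:energy}, $\E\|g_t\|^2$ is at most a constant times the tail of a convergent series. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

\textbf{Convergence.} By \eqref{eq:descent}, $f(x_t)+\E[\sum_{s\ge t}\zeta_s\mid\mathcal F_t]$ is a supermartingale that is bounded below. Its second term is a nonnegative supermartingale whose mean tends to zero. Hence $f(x_t)$ converges almost surely. The series $\sum_t\beta^i_t(\|g^i_t\|^2+\|\bar\Delta^i_t\|^2)$ have finite means, and $\sum_tB_t(\Delta_t-\bar\Delta_t)$ is an $L^2$-bounded martingale. Fix a run on which $f(x_t)$ and all these series converge. By Cauchy-Schwarz, $x_{t+1}-x_t\to0$. More generally, the displacement of block $i$ over a window $W$ tends to zero when $\min W\to\infty$ and $\beta^i(W)$ stays bounded.

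Suppose that some limit point is not stationary. Choose a limit point $\bar x$ for which $S=\{i:\nabla_if(\bar x)=0\}$ has the fewest elements. Then $S$ is a proper subset of the blocks. Let $U$ be a closed ball around $\bar x$, of radius $r_0>0$, on which $\|\nabla_if\|$ is bounded away from zero for all $i\notin S$. By minimality, every limit point in $U$ has $\nabla_if=0$ for all $i\in S$.

For $i\notin S$, we have $\sum_{t:x_t\in U}\beta^i_t<\infty$. Since $\sum_t\beta^i_t=\infty$, the iterates are outside $U$ infinitely often. Follow the run from times at which it approaches $\bar x$ until its next exit from $U$. Along these passages, the displacement outside $S$ tends to zero, and so do the individual steps. For each $r\in(0,r_0)$, there is therefore a limit point at distance $r$ from $\bar x$ that agrees with $\bar x$ outside $S$. All limit points have the same value of $f$, so $f$ has a flat slice.

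\textbf{Genericity.} We use a dimension count of the kind familiar from \citet{hunt}. A flat slice needs $S\ne\emptyset$. Fix such an $S$, of total dimension $d_S\ge1$. The configurations of $d+1$ distinct points $z_0,\dots,z_d$ that agree outside $S$ form an open set of dimension $(d+1)d_S+d-d_S$. At such a configuration, equal values and vanishing $S$-gradients impose $(d+1)d_S+d$ affine equations on $P$.

These equations are independent. Indeed, multiplying $\prod_{l\ne k}\|x-z_l\|^2$ by an affine function gives any prescribed value and gradient at $z_k$, and zero value and gradient at the other points. The positive factor $e^{-\|x\|^2}$ preserves this property. The coefficients of the equations are locally Lipschitz in the configuration. Solving them locally, we cover the bad polynomials by countably many Lipschitz images of sets whose dimension is $d_S$ less than that of the polynomial space. Such images are null. \qed

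\section{Proofs of the Lower Bounds}\label{app:lower}

We take $L=1$. This loses no generality, because replacing $(f,\beta,\sigma,D)$ by $(f/L,L\beta,\sigma/L,D/L)$ preserves the iterates and turns $K_n$ into $LK_n$. The function $T$ is monotone and subadditive, and adding one step increases it by at most $1$. The letter $C$ denotes absolute constants, and $\ee_i$ is the $i$-th coordinate vector.

\subsection{Smooth Interpolation}

Call a family of triples $(x_a,f_a,g_a)$ \emph{compatible} if, for all $a,a'$,
\[
\|g_{a'}-g_a\|\le\tfrac18\|x_{a'}-x_a\|,\qquad
|f_{a'}-f_a-\langle g_a,x_{a'}-x_a\rangle|\le\tfrac18\|x_{a'}-x_a\|^2 .
\]
The scaling $(x,f,g)\mapsto(\varepsilon x,\varepsilon^2f,\varepsilon g)$ preserves compatibility and the noise-free recursion \eqref{eq:bsg}. The next lemma is a variant of the interpolation results of \citet{taylor} and \citet{ds}. We include a proof that covers infinite families.

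\begin{lemma}\label{lem:interp}
Let a compatible family have bounded $f_a$ and $g_a$, with $f_a-\frac12\|g_a\|^2\ge f_*$ for all $a$. Then there is a bounded function $f\ge f_*$ with bounded, $1$-Lipschitz gradient such that $f(x_a)=f_a$ and $\nabla f(x_a)=g_a$.
\end{lemma}

\begin{proof}
Let $u_a=x_a-g_a$, and define
\begin{gather*}
h_a(u)=f_a-\tfrac12\|g_a\|^2+\langle g_a,u-u_a\rangle-\tfrac14\|u-u_a\|^2,\\
h=\max\{f_*,\sup_ah_a\},\qquad f(x)=\min_u\big\{h(u)+\tfrac12\|x-u\|^2\big\}.
\end{gather*}
The function $h$ is bounded, and $f_*\le f\le h$. Also $\psi=h+\frac12\|\cdot\|^2$ is $\frac12$-strongly convex, and $f=\frac12\|\cdot\|^2-\psi^*$. Hence $\nabla f(x)=x-u(x)$, where $u(x)$ is the minimizer. Strong convexity gives $\langle u(x)-u(x'),x-x'\rangle\ge\frac12\|u(x)-u(x')\|^2$, so $\nabla f$ is $1$-Lipschitz. It is bounded because $\|\nabla f\|^2\le2(f-f_*)$.

Direct expansion gives
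\begin{align*}
h_{a'}(u_{a'})-h_a(u_{a'})&=f_{a'}-f_a-\langle g_a,x_{a'}-x_a\rangle-\tfrac12\|g_{a'}-g_a\|^2+\tfrac14\|u_{a'}-u_a\|^2\\
&\ge\big(-\tfrac18-\tfrac1{128}+\tfrac{49}{256}\big)\|x_{a'}-x_a\|^2\ge0 .
\end{align*}
Together with $h_a(u_a)\ge f_*$, this shows that $h(u_a)=h_a(u_a)$. The convex function $h_a(u)+\frac12\|x_a-u\|^2$ has its minimum $f_a$ at $u_a$. Since $h\ge h_a$, we get $u(x_a)=u_a$ and $f(x_a)=f_a$.
\end{proof}

\subsection{Transferring a Gradient between Blocks}

A partition of the positive integers into consecutive windows $I_1,I_2,\dots$ is \emph{graded} if the numbers $T_k=T(I_k)$ satisfy $T_k\ge48$ and $1/32\le T_{k+1}/T_k\le32$. We call its windows \emph{stages}, and set $I_0=\emptyset$. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{lem:relay}
Fix a graded partition. For each $k\ge0$, let $p_k\in\R^b$ be zero or a coordinate vector. Put $w_k=\beta^i(I_k\cup I_{k+1})$ if $p_k=\ee_i$, and $w_k=0$ otherwise. There are compatible triples $(x_t,f_t,g_t)_{t\ge1}$ in dimension $b$ with $x_{t+1}=x_t-B_tg_t$ and $\|g_t\|\le3$, such that:
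\begin{itemize}
\item[(i)] During $I_k$, the vector $g_t$ is at least a convex combination of $p_{k-1}$ and $p_k$. At the first step of $I_k$, it is at least $p_{k-1}$.
\item[(ii)] The values $f_t$ start at $0$ and are nonincreasing. Their decrease over $I_k$ is at most $C(w_{k-1}+w_k+1/T_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a block $i_k$ with $\beta^{i_k}(I_k)=T_k$. Let $a_k=(48/T_k)\ee_{i_k}$, $a_0=0$, and $v_k=p_k+a_k+a_{k+1}$. Then $v_k\ge0$ and $\|v_k\|\le3$. Write $I_k=[t_k,t_{k+1})$. For $t_k\le t\le t_{k+1}$, define
\[
\alpha_k(t)=\beta^{i_k}([t_k,t))/T_k,\qquad g_t=(1-\alpha_k(t))\,v_{k-1}+\alpha_k(t)\,v_k .
\]
These definitions agree at common endpoints. Set $x_1=0$, $f_1=0$, $x_{t+1}=x_t-B_tg_t$, and $f_{t+1}=f_t-\langle g_t,B_tg_t\rangle$. Property (i) is immediate. During $I_k$, we have $0\le g_t\le p_{k-1}+p_k+a_{k-1}+a_k+a_{k+1}$. The decrease over $I_k$ is therefore at most
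\[
5\Big(w_{k-1}+w_k+T_k\big(\|a_{k-1}\|^2+\|a_k\|^2+\|a_{k+1}\|^2\big)\Big),
\]
which gives (ii) because the partition is graded.

It remains to prove compatibility. Fix $s<t$. Let $n$ stages meet $[s,t)$, and let $\delta_k$ be the increase of $\alpha_k$ over the steps in $[s,t)$. During $I_k$ we have $g\ge a_k$, so $x_s-x_t\ge48\sum_k\delta_k\ee_{i_k}$. Hence
\[
\|x_s-x_t\|^2\ge48^2\sum_k\delta_k^2 .
\]
Let $o^i$ be the maximum minus the minimum of $g^i_u$ over $s\le u\le t$. If $n\le2$, then $\|v_k-v_{k-1}\|\le3\sqrt2$ gives
\[
\|o\|\le\sum_k\delta_k\|v_k-v_{k-1}\|\le6\Big(\sum_k\delta_k^2\Big)^{1/2}.
\]
If $n\ge3$, then $o^i$ is at most the largest $i$-th coordinate among $n+1$ of the vectors $v_k$. At least $n-2$ of the $\delta_k$ equal one, so $\|o\|^2\le9(n+1)\le36(n-2)\le36\sum_k\delta_k^2$. In both cases $\|o\|\le\frac18\|x_s-x_t\|$, which gives the first compatibility inequality.

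Every coordinate of $x_u$ is monotone in $u$. So for $g\in\{g_s,g_t\}$,
\[
|f_t-f_s-\langle g,x_t-x_s\rangle|=\Big|\sum_{s\le u<t}\langle g_u-g,x_{u+1}-x_u\rangle\Big|\le\langle o,x_s-x_t\rangle\le\tfrac18\|x_s-x_t\|^2 .\qedhere
\]
\end{proof}

\subsection{Construction of the Stages}

Let $W_1,W_2,\dots$ be consecutive windows that partition the positive integers. Let $X_j(s)$ be the shortest final segment of $W_j$ with $T\ge s$, and let $Y_j(s)$ be the shortest initial segment of $W_{j+1}$ with $T\ge s$. When they exist, both have $T\in[s,s+1]$. Put $Z_j(s)=X_j(s)\cup Y_j(s)$.

\begin{lemma}\label{lem:refine}
Let $s_j$ be powers of two with $2^9\le s_j\le\frac14\min\{T(W_j),T(W_{j+1})\}$. Then $(W_j)$ has a graded refinement in which $Z_j(s_j)$ consists of the last two stages of $W_j$ and the first two stages of $W_{j+1}$. Moreover, with $1/s_0=0$,
\[
\sum_{I_k\subseteq W_j}\frac1{T_k}\le17\Big(\frac1{s_{j-1}}+\frac1{s_j}\Big).
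\]
\end{lemma}

\begin{proof}
Let $\bar s$ be the largest power of two that is at most $T(W_j)/4$. Remove $X_j(\bar s)$ from $W_j$, and also $Y_{j-1}(\bar s)$ if $j>1$. By subadditivity, these segments are disjoint and leave a middle stage with $T\in[\bar s,8\bar s]$.

Split $X_j(\bar s)$ into the stage $X_j(s_j/2)$, labeled $s_j/2$, and the stages $X_j(s)\setminus X_j(s/2)$, labeled $s$, for $s=s_j,2s_j,\dots,\bar s$. Split $Y_{j-1}(\bar s)$ in the same way, using $s_{j-1}$. A stage labeled $s$ has $T\in[s/2-1,s+1]\subseteq[s/4,2s]$, and $s\ge2^8$. Adjacent labels differ by a factor of at most two, including across the boundary of $W_j$. The neighbors of the middle stage are labeled $\bar s$. Hence the partition is graded. The sum is bounded by two geometric series and the middle term $1/\bar s\le1/s_j$.
\end{proof}

Call a window \emph{thin} if $m(W)T(W)\le2^{22}$. Subwindows of thin windows are thin. A window that is not thin has $T(W)>2^{11}$ and $\kappa(W)=1/T(W)$.

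\begin{lemma}\label{lem:stages}
Suppose that $\sum_t\beta^i_t=\infty$ for every $i$. There is a graded partition in which every $I_k\cup I_{k+1}$ is thin and, for all $n$,
\[
\sum_{k:\ \min I_k\le n}\frac1{T_k}\le C(1+K_n).
\]
\end{lemma}

\begin{proof}
Let $W_1,W_2,\dots$ be the successive shortest windows that are not thin. Let $s_j$ be the largest power of two in the range allowed by Lemma~\ref{lem:refine} for which $Z_j(s_j)$ is thin. The value $2^9$ qualifies, because $T(Z_j(2^9))\le2^{10}+2$. Apply Lemma~\ref{lem:refine}.

If one of two consecutive stages is the last stage of some $W_j$, their union lies in $Z_j(s_j)$. Otherwise their union lies in some $W_j$ and misses its last step. In both cases the union is thin.

By maximality of $s_j$, there are two possibilities. If $2s_j$ is outside the allowed range, then $1/s_j\le8(\kappa(W_j)+\kappa(W_{j+1}))$. Otherwise $Z_j(2s_j)$ is not thin and has $T\le5s_j$, so $1/s_j\le5\kappa(Z_j(2s_j))$. The windows $Z_j(2s_j)$ with $j$ of a given parity are disjoint. Let $n\in W_\ell$. For $j\le\ell-2$, all the windows just mentioned lie in $[1,n]$. Hence $\sum_{j\le\ell-2}1/s_j\le16K_n+10K_n$. The terms $j=\ell-1,\ell$ add at most $1$, and Lemma~\ref{lem:refine} finishes the proof.
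\end{proof}

Now apply Lemma~\ref{lem:relay} to this partition, with $p_k$ the coordinate vector of a block that attains $m(I_k\cup I_{k+1})$. Thinness gives
\begin{equation}\label{eq:w}
w_{k-1}+w_k\le2^{23}/T_k .
\end{equation}
We obtain compatible triples that follow the noise-free recursion and satisfy, for all $t\ge1$,
\begin{equation}\label{eq:hard}
\|g_t\|^2\ge\tfrac12,\qquad f_t-\tfrac12\|g_t\|^2\ge-C_0(1+K_{t-1}),
\end{equation}
where $C_0$ is an absolute constant.

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Extend the schedule by $\beta^i_t=1$ for $t>N$, and take the triples in \eqref{eq:hard}. Let $\varepsilon^2=\Gamma_N/(8C_0)$. For each $s\le N$, add a coordinate $\xi_s$ to a block whose stepsize at step $s$ is $\beta_s^{\max}$. Let $\Delta_s$ equal $\pm\sigma$ in this coordinate and zero elsewhere, with independent fair signs. Assumption~\ref{as:noise} holds.

For each $t\le N+1$, consider all vectors $\xi$ with $\xi_s=\pm\sigma\beta_s^{\max}$ for $s<t$ and $\xi_s=0$ for $s\ge t$. To each of them assign the triple
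\[
\Big((\varepsilon x_t,\xi),\ \ \varepsilon^2f_t+\tfrac18\sigma^2Q_{t-1},\ \ (\varepsilon g_t,0)\Big).
\]
Vectors $\xi,\xi'$ that belong to times $t,t'$ satisfy $\|\xi-\xi'\|^2\ge\sigma^2|Q_{t-1}-Q_{t'-1}|$. Hence the new family is compatible. By \eqref{eq:hard} and the definition of $\Gamma_N$, each value minus half the squared gradient norm is at least
\[
-\tfrac18\Gamma_N(1+K_{t-1})+\tfrac18\sigma^2Q_{t-1}\ge-D/8 .
\]
Lemma~\ref{lem:interp} gives a $1$-smooth $f\ge-D$ that vanishes at the initial point. By induction, the $t$-th iterate of every run is one of the points assigned to time $t$. Its squared gradient norm is at least $\varepsilon^2/2=\Gamma_N/(16C_0)$. If $\sigma=0$, the added coordinates can be dropped. \qed

\subsection{Proof of the Negative Parts of Theorem~\ref{thm:asym}}

If $K_\infty<\infty$, apply Lemma~\ref{lem:interp} to the whole family in \eqref{eq:hard}, after rescaling. This proves (a).

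Suppose that the schedule is not balanced. Then for every $\rho$ some window has $T\ge\rho$ and $m<1/\rho$. The left endpoints of such windows tend to infinity with $\rho$, because every block has a divergent sum. So we can choose disjoint windows $V_1<V_2<\cdots$ with $T(V_j)\ge2^{j+12}$ and $m(V_j)\le2^{-j}$. Split $V_j$ into two consecutive parts, each with $T\ge2^{j+10}$, and let $W_j$ end where the first part ends. Apply Lemma~\ref{lem:refine} with $s_j=2^{j+8}$. Then $Z_j(s_j)\subseteq V_j$ and $\sum_k1/T_k<\infty$.

In Lemma~\ref{lem:relay}, let $p_k$ be the coordinate vector of a block attaining $m(V_j)$ when $I_k$ is the last stage of $W_j$, and let $p_k=0$ otherwise. Then $\sum_kw_k\le1$, so the values $f_t$ are bounded. Also $\|g_t\|\ge1$ at the first step of each $W_{j+1}$. Lemma~\ref{lem:interp} and rescaling prove (b). \qed

\subsection{Proof of Corollary~\ref{cor:two}}

Let $b=2$, and suppose that $K_\infty<\infty$. Lemma~\ref{lem:stages} and \eqref{eq:w} give $\sum_kw_k<\infty$. If $p_{k-1}\ne p_k$, these two vectors account for both blocks, and so $48\le T_k\le w_{k-1}+w_k$. This is impossible for large $k$. Hence $p_k$ is eventually constant, and the corresponding block has a finite sum of stepsizes. This contradicts the Robbins-Monro condition.

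Let $b\ge3$ and $\varepsilon_k=4^{-k^2}$. Divide time into phases, where phase $k\ge1$ has $2^k/\varepsilon_k$ steps. During phase $k$, give block $i$ the stepsize $\varepsilon_j$, where $j$ is the least integer with $j\ge k$ and $j\equiv i\pmod b$. Each sequence is positive and nonincreasing. In phase $k$, the leading block $k\bmod b$ accumulates $2^k$, and every other block accumulates at most $2^k\varepsilon_{k+1}/\varepsilon_k\le2^{-k}$. Since $\sum_k2^k\varepsilon_k<\infty$, all blocks are Robbins-Monro.

A window that contains all of phase $k$ has $\kappa\le2^{-k}$. A window that contains no whole phase meets at most two phases, so some block leads in neither. Its $\kappa$ is then at most the sum of the non-leading stepsizes in it. Hence $K_\infty\le1+(b-1)=b$. \qed

\subsection{Proof of Proposition~\ref{prop:cyclic}}

The upper bound follows from Theorem~\ref{thm:upper} and $\|\nabla f(x_1)\|^2\le2LD$. For the lower bound, use blocks in $\R^2$ indexed by $\mathbb Z_b$. Let $|j|$ be the distance from $j$ to $0$ in $\mathbb Z_b$, and let $\ell(j)=\ln(1+|j|)$. Set
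\[
g^i_t=\big(1,\ \ell(i-t)/32\big),\qquad f_t=1-t,\qquad x_1=0,\qquad x_{t+1}=x_t-B_tg_t .
\]
Since $\ell(0)=0$, each step lowers the first coordinate of one block by $1$ and changes nothing else. Thus $f_t-f_s=\langle g_s,x_t-x_s\rangle$ for all $s,t$. Also $\|x_t-x_s\|^2\ge h$, where $h=|t-s|$.

For $j\in\mathbb Z_b$, let $a=\min\{|j|,|j+h|\}$. Then $|\ell(j+h)-\ell(j)|\le\ln(1+h/(1+a))$, and each $a$ arises from at most four $j$. Hence
\[
32^2\,\|g_t-g_s\|^2\le4\int_0^\infty\ln^2(1+h/u)\,du=\frac{4\pi^2}3h\le16h,
\]
so the triples are compatible. Every $g_t$ has $\|g_t\|^2=bA$ for one number $A=\Theta(\Lambda^2)$. Keep the triples with $t\le pb+1$, and rescale them with $\varepsilon^2=D/(pb+bA/2)$. Lemma~\ref{lem:interp} gives an instance with initial gap at most $D$ on which every squared gradient norm equals $DA/(p+A/2)$. \qed

\section{Proof of Theorem~\ref{thm:mvp}}\label{app:mvp}

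\subsection{Convergence of Option II}

Take $L\ge2$. Then $y_{t+1}$ is a convex combination of $y_t$ and $R_t+\frac1{2\lambda}$, so the iterates stay in the strip $|y-\frac1{2\lambda}|\le\bar R$. We have $\|\nabla J\|=\|\E[R\omega]\|\le\bar RG$. On the strip, $f=-\hat f_\lambda$ is therefore bounded and has an $L$-Lipschitz gradient for a suitable $L$. The proof of Theorem~\ref{thm:upper} uses Assumption~\ref{as:smooth} only on a convex set that contains the iterates.

The update directions in \eqref{eq:mvp} have bounded second moments. They would be unbiased for $\nabla\hat f_\lambda(\theta_t,y_t)$ if $y_{t+1}$ were replaced by $y_t$. The bias is the conditional mean of $2(y_{t+1}-y_t)R_t\omega_t$, whose norm is at most $8\bar R^2G\beta^y_t$. So Assumption~\ref{as:noise} holds with a $\sigma$ that does not depend on the schedule. Finally,
\[
\nabla J_\lambda=\lambda\big(\nabla_\theta\hat f_\lambda+\nabla_y\hat f_\lambda\,\nabla J\big),
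\qquad\text{so}\qquad
\|\nabla J_\lambda\|^2\le\lambda^2(1+\bar R^2G^2)\|\nabla\hat f_\lambda\|^2 .
\]
Theorem~\ref{thm:upper} with $\Lambda=5$ and Corollary~\ref{cor:two} prove (a). \qed

\subsection{Failure of Option I}

In the instance below, $\theta$ drifts across a sparse sequence of bumps in the mean return. It crosses each bump before $y$ has time to react.

\textbf{The instance.} Each episode consists of one action, with reward $-1$, $0$ or $1$. Let $\lambda=1/2$, $\theta_1=0\in\R$, and $y_1=1$. Fix a smooth $\chi$ supported in $[-1,1]$ with $0\le\chi\le\chi(0)=1/10$. Let $a_k=2^{-k}/100$. For centers $0=c_0<c_1<\cdots$ with gaps at least $3$, to be chosen later, define
\[
\delta(\theta)=\sum_{k\ge0}\frac{a_k}{\cosh(\theta-c_k)},\qquad
J(\theta)=\sum_{k\ge1}\chi(\theta-c_k),\qquad
M(\theta)=\frac12+2J(\theta)-\int_{-\infty}^\theta\delta .
\]
Then $0<\delta\le1$, $|\delta'|\le\delta$, and $\int_\R\delta=\pi/50$. Let $\pi_\theta(\pm1)=(M\pm J)/2$ and $\pi_\theta(0)=1-M$. These probabilities are at least $1/5$, and the return has moments $J$ and $M$. The hypotheses of (a) hold, and $|\omega_t|\le C(\delta+|J'|)(\theta_t)$. From here on, $C$ depends only on $\chi$.

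Put $u_t=y_t-1$. Then $u_{t+1}=(1-2\beta^y_t)u_t+2\beta^y_tR_t$, $|u_t|\le1$, and $\nabla_y\hat f_\lambda=2(J(\theta_t)-u_t)$. Using $\E[R\omega]=J'$ and $\E[R^2\omega]=M'=2J'-\delta$, we find
\begin{equation}\label{eq:drift}
\E[\theta_{t+1}-\theta_t\mid\mathcal F_t]=\beta^\theta_t\Big((1-4\beta^y_t)\,\delta(\theta_t)+\big(2(1-2\beta^y_t)u_t+8\beta^y_t\big)J'(\theta_t)\Big).
\end{equation}

\textbf{Tracking the position.} Define
\[
\Psi(\theta)=\int_0^\theta\frac1\delta,\qquad \tau_t=\sum_{s<t}\beta^\theta_s(1-4\beta^y_s),\qquad Z_t=\Psi(\theta_t)-\tau_t,\qquad \gamma_t=\frac{|J'(\theta_t)|}{\delta(\theta_t)} .
\]
We have $\gamma_t\le C/a_k$ when $\theta_t$ lies on the bump $[c_k-1,c_k+1]$, and $\gamma_t=0$ off the bumps. The steps of $\theta$ are bounded and $|\delta'|\le\delta$, so $|\Psi''|\le C/\delta(\theta_t)$ between $\theta_t$ and $\theta_{t+1}$. By Taylor's formula and \eqref{eq:drift}, $Z_{t+1}-Z_t$ is a martingale difference bounded by $C\beta^\theta_t(1+\gamma_t)$, plus a term bounded by
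\[
C\beta^\theta_t\gamma_t(|u_t|+\beta^y_t)+C(\beta^\theta_t)^2(1+\gamma_t)^2 .
\]
Let $\nu$ be the first $t$ with $|Z_t|>H$. Since $Z_1=0$, Doob's inequality gives $H\Pr(\nu<\infty)\le C(\sqrt V+V+U)$, where
\[
V=\E\sum_{t<\nu}(\beta^\theta_t)^2(1+\gamma_t)^2,\qquad U=\E\sum_{t<\nu}\beta^\theta_t\gamma_t(|u_t|+\beta^y_t).
\]
Fix $H\ge1$, independently of the centers, so large that
\begin{equation}\label{eq:goal}
V\le1+\sum_t(\beta^\theta_t)^2\qquad\text{and}\qquad U\le1
\end{equation}
imply $\Pr(\nu<\infty)\le1/2$.

\textbf{Choosing the centers.} Before time $\nu$, the iterate can lie on bump $k$ only during the deterministic window
\[
\mathcal T_k=\{t:\ \Psi(c_k-1)-H\le\tau_t\le\Psi(c_k+1)+H\}.
\]
We require $c_{k+1}-c_k>2H+2$. Since $\Psi'\ge1$, these windows are then disjoint and ordered. The following facts hold uniformly in the later centers.
\begin{itemize}
\item We have $\beta^\theta(\mathcal T_k)\le C(H+1/a_k)$, because $\delta\ge a_k/2$ on bump $k$.
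\item We have $\min\mathcal T_k\to\infty$ as $c_k\to\infty$, because $\Psi(\theta)\ge\theta$ for $\theta\ge0$. Together with the first fact and $\beta^y_t/\beta^\theta_t\to0$, this gives $\beta^y(\mathcal T_k)\to0$.
\item The earlier windows end by a time $n_k$ that depends only on $c_{k-1}$, because $\delta(\theta)\ge a_0/\cosh\theta$.
\end{itemize}
Next, $u_t=\sum_{s<t}w_{s,t}R_s$ with $w_{s,t}=2\beta^y_s\prod_{s<r<t}(1-2\beta^y_r)$. These weights sum to at most one, and $\bar w_t=\max_sw_{s,t}\to0$ by the Robbins-Monro condition. Splitting $R_s$ into $J(\theta_s)$ and a martingale difference yields
\[
\eta_k:=\max_{t\in\mathcal T_k}\E\big[|u_t|\mathbf 1_{t<\nu}\big]\le2\beta^y(\mathcal T_k)+\max_{t\in\mathcal T_k}\big(n_k\bar w_t+\sqrt{\bar w_t}\big).
\]
The contributions of bump $k$ to $V$ and to $U$ are at most
\[
(1+C/a_k)^2\sum_{t\in\mathcal T_k}(\beta^\theta_t)^2
\qquad\text{and}\qquad
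\frac C{a_k}\,\beta^\theta(\mathcal T_k)\Big(\eta_k+\max_{t\in\mathcal T_k}\beta^y_t\Big).
\]
With the earlier centers fixed, these two bounds and $\eta_k$ tend to zero as $c_k\to\infty$. Choose the centers successively so that all three are at most $2^{-k}$. Then \eqref{eq:goal} holds, and $\Pr(\nu=\infty)\ge1/2$.

\textbf{The gradient on the bumps.} Let $t_k\in\mathcal T_k$ be the first $t$ with $\tau_t\ge\Psi(c_k)$. On $\{\nu=\infty\}$, we have $|\Psi(\theta_{t_k})-\Psi(c_k)|\le H+1$. The function $\delta$ is integrable and Lipschitz, so it tends to zero at infinity. Hence $\theta_{t_k}-c_k\to0$ uniformly on this event, and
\[
\E|\nabla_y\hat f_\lambda(\theta_{t_k},y_{t_k})|\ge2\,\E\big[(J(\theta_{t_k})-|u_{t_k}|)\mathbf 1_{\nu=\infty}\big]\ge\frac1{10}-o(1)-2\eta_k .
\]
Letting $k\to\infty$ proves (b). \qed

\end{document}
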